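# Shallow, Numerically Stable Models Cannot Cache Encoder-only Next Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoder-only next token prediction (ENTP) reruns a bidirectional Transformer on every prefix, at quadratic cost per token. Can a cache remove this cost and keep its abilities? We prove that it cannot for models that are shallow and numerically stable. Shallow means that the whole computation, including the part that fills the cache, has constant depth. Stable means that the answer survives an error in each sum of $1/\mathrm{polylog}(n)$ times the total magnitude of its terms, where $n$ is the context length.

We give a task on three symbols that a stable five-layer softmax encoder of polylogarithmic width solves. Every shallow, stable model with polylogarithmic precision and a preset compute budget needs $n^2/\mathrm{polylog}(n)$ operations per query to beat guessing by a constant, unless it first generates $n/\mathrm{polylog}(n)$ scratch tokens. The cache may have any polynomial size, and memory access may depend on the data. ENTP matches the bound up to polylogarithmic factors. In particular, a stable $L$-layer decoder with this precision, width $D$ and $T$ chain-of-thought steps needs $(T+1)D\ge n/(\log n)^{O(L)}$. No complexity conjecture is used.

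## 1 Introduction

A decoder-only Transformer never revisits a token. Causal attention fixes the keys and values of a position once it has been read, so they can be cached and the $n$th prediction takes time linear in $n$. Ewer et al. (2024) proposed giving this up. Their ENTP runs an unmasked Transformer afresh on each prefix, which costs order $n^2$ per token and $n^3$ per sequence.

They argued that the extra computation buys expressive power, and derived a linear lower bound on decoder depth for their Count3 task from an unproved conjecture. They closed by asking for a variant of ENTP that keeps its strengths at a cost closer to a decoder's. A separation between encoders and decoders does not answer this question. A variant could refresh a few chosen positions, maintain a large index, or hash tokens to avoid most comparisons.

We prove a lower bound that covers all these strategies under two main restrictions. The model must be shallow, counting the computation of its cache. It must also be stable, meaning that it tolerates small errors in its sums. Compute budgets are set in advance. For polylogarithmic precision and inverse-polylogarithmic tolerance, the results are as follows.

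**A task that small encoders solve.** The task Align gives a table of bits followed by short queries. Each query realigns the table and asks whether two rows now correlate. A stable five-layer encoder of polylogarithmic width answers every query (Theorem 4.1).

**A nearly linear bound for decoders.** A stable $L$-layer decoder needs width $n/(\log n)^{O(L)}$, and chain-of-thought lowers this bound only in proportion to its length (Theorem 4.2). The exponent of $n$ is $1-o(1)$ whenever $L=o(\log n/\log\log n)$.

**Optimality of recomputation.** Any stable model of constant depth and polynomial size that answers without scratch tokens needs $n^2/\mathrm{polylog}(n)$ work per query and $n^3/\mathrm{polylog}(n)$ per sequence (Theorem 5.1 and Corollary 5.2). Within this class, no variant retains all of ENTP's abilities at a polynomially smaller cost.

## 2 Related Work

**Expressive Power of Encoders and Decoders.** Count3 builds on the Match3 task of Sanford et al. (2023). The closest unconditional separation is due to Chen et al. (2024). They give a task, depending on $L$, that a small encoder solves in $O(\log L)$ layers, while an $L$-layer decoder needs width times precision above $n^{2^{-4L}}$. Our encoder has fixed depth, our exponent does not decay with $L$, and our bound applies beyond decoders. Their theorem needs no stability assumption, so neither result implies the other.

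Kozachinskiy et al. (2026) prove limits on indexing for recurrent and causal linear-attention layers. Merrill and Sabharwal (2025) show, for averaging hard attention, that linearly many padding tokens per layer let a decoder simulate an encoder. Hao et al. (2022) and Li et al. (2024) place hard-attention and constant-precision Transformers in $\mathsf{AC}^0$. Membership in that class does not separate the architectures, since it holds for both.

**Cheaper Attention and Preprocessing.** Selective recomputation of the cache is used in practice (Teng et al., 2026). Alman and Yu (2025) rule out subquadratic replacements for attention under a fine-grained complexity hypothesis. Haverbeck et al. (2026) study the hardness of approximating attention after the cache has been preprocessed.

A short query arriving after long data also appears in the multiphase problem of Pătraşcu (2010). For unrestricted data structures, unconditional bounds such as that of Ko (2026) are polylogarithmic. Our polynomial bound depends on the preprocessing being shallow.

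**Sources of the Proof.** Align adds query-dependent alignment to the light bulb problem of L. Valiant (1988). Planting a solution and finding the first gate that combines its parts is the method of Rossman (2008) for $k$-clique. Beame (1990) proved earlier clique bounds for parallel machines. We also use the circuit simulation of Stockmeyer and Vishkin (1984), the exponential sketch of Cohen (1997), and a modern form of the switching lemma of Håstad (1986).

Limits on hashing for correlated pairs appear in Motwani et al. (2007) and Dubiner (2010). Our contribution is a planting argument that handles a polynomial-size cache, data-dependent addressing and generated tokens together, losing only polylogarithmic factors at constant depth.

## 3 Preliminaries

**Encoders and Decoders.** A Transformer has $L$ layers and width $D$. Its head dimensions add up to $D$, and its feed-forward blocks have $O(D)$ hidden units. Positional embeddings are arbitrary, and the vocabulary has at most $n$ tokens. A decoder uses the causal mask. An encoder uses no mask and is run separately on each prefix, with its prediction read at the last position.

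**Causal Machines.** To cover architectures beyond these two, we use a parallel machine with a word length $u$ and a depth $\Delta\ge1$. It has *workers* with $u$-bit states and *cells* holding $u$-bit words. Each worker and cell has a *time*, which is a position in the sequence. The token at position $e$ occupies a cell of time $e$ and round $0$. Every other cell belongs to one of the rounds $1,\dots,\Delta$.

Workers start in fixed states. In each round, a worker does the following.

1. It reads up to $u$ cells from earlier rounds, of time at most its own. Its state determines their addresses.
2. It replaces its state by an arbitrary function of that state and the words read.
3. It may send one word to a cell of the current round and its own time. Its new state determines the word and the destination.

These functions may differ between workers and rounds, so weights and positional embeddings are free. The output at position $e$ is a function of the final state of a designated worker of time $e$.

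A *max-cell* stores the largest word it receives in a fixed order, or a default if it receives none. A *sum-cell* interprets its incoming words as real numbers $a_1,\dots,a_\ell$ in a fixed format. It stores the rounding, under a fixed rule, of some real $z$ with

$$\Big|z-\sum_h a_h\Big|\le\frac1u\sum_h|a_h|. \tag{1}$$

After a prompt, the machine may generate $T$ scratch tokens of at most $u$ bits each. Each is appended to the input, and the next output is the answer. This feedback does not count toward $\Delta$. The *size* is the number of workers and cells up to the answer.

**Stability.** A machine is *stably correct* on a prompt if it answers correctly for every choice of the values $z$ in (1).

Inequality (1) has the form of the usual error bound for floating-point summation (Higham, 1993). Increasing $u$ gives longer words and smaller errors, so it weakens the requirement. The main case is $u=\mathrm{polylog}(n)$, with any fixed exponent.

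**Transformers as Causal Machines.** Use a worker for each scalar operation, a sum-cell for each sum and a max-cell for each maximum. A Transformer layer then takes $O(1)$ rounds, after enlarging $u$ by a constant factor so that a state holds a few numbers. Stable correctness of a Transformer refers to this machine.

A KV cache consists of cells of earlier times. Recomputing an old position uses workers of the current time. Hashing, routing and selective refresh are allowed, with their selection steps counted in the depth and work. If a hidden vector fits in $u$ bits, a machine can also evaluate arbitrary position-wise maps and attention scores exactly. Then (1) affects only the sums over positions.

**The Align Task.** Let

$$N=2^m,\qquad k=24m^3,\qquad \theta=12m^2,\qquad \rho=1/m.$$

We always assume $u\ge m$. The *data* consists of $2k$ *tracks*

$$X_1,\dots,X_k,Y_1,\dots,Y_k:\{0,1\}^m\to\{\pm1\}.$$

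A *query* $s$ lists offsets $s_1,\dots,s_k,s'_1,\dots,s'_k\in\{0,1\}^m$. It partitions the data into $N$ *$X$-rows* and $N$ *$Y$-rows*:

$$X^s(i)=\big(X_a(i\oplus s_a)\big)_{a\le k},\qquad Y^s(j)=\big(Y_a(j\oplus s'_a)\big)_{a\le k}.$$

The answer is

$$\operatorname{Align}=1\iff \exists\, i,j:\ \langle X^s(i),Y^s(j)\rangle\ge\theta.$$

A prompt over $\{0,1,?\}$ lists the data bits and then between $1$ and $N$ queries, each followed by "?". The target is the answer to the last query. The maximum length is

$$n=2kN+N(2km+1)=\Theta(N\log^4N).$$

As in Count3, the latest tokens change which pairs of earlier positions matter.

For $q\le N$, the distribution $\mu_q$ has uniform data, $q-1$ all-zero queries, and a uniform last query. With probability $1/2$ we then *plant* a pair. We choose uniform $i,j$ and overwrite $X^s(i),Y^s(j)$ by $\rho$-correlated vectors $\xi,\zeta\in\{\pm1\}^k$. This means that their coordinate pairs are independent, with uniform marginals and $\mathbb E[\xi_a\zeta_a]=\rho$.

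We have $\rho k=2\theta$ and $e^{-\theta^2/2k}\le N^{-3}$. By Hoeffding's inequality and a union bound, the answer is $0$ without planting and $1$ with planting, except with probability at most $1/N$ in each case.

## 4 Expressive Power of Stable Encoders vs. Decoders

The following two theorems compare the architectures on the same task and under the same arithmetic.

**Theorem 4.1.** *There is a constant $a$ such that, for all large $m$, some five-layer softmax encoder is stably correct on every Align prompt whenever $u\ge m^a$. It has ReLU feed-forward blocks, width $\mathrm{polylog}(n)$ and $O(\log n)$-bit numbers.*

**Theorem 4.2.** *For all large $m$ and every $q\le N$, suppose an $L$-layer decoder of width $D$, with numbers of at most $u$ bits and $T$ scratch tokens, is stably correct with probability at least $2/3$ on $\mu_q$. Then*

$$(T+1)D\ge n/u^{O(L)}.$$

*The same holds for a prefix decoder with unmasked attention on the data.*

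Theorem 4.1 is proved in Appendix A.2. Theorem 4.2 follows from the general bound in the next section.

> **Finding 1:** *Among stable Transformers of constant depth and polylogarithmic precision, answering without scratch tokens, the causal mask can raise the required width from polylogarithmic to at least nearly linear.*

## 5 Time and Space Complexity of Cached Models

The *work* $W$ spent on a query is the number of workers whose time lies between its first token and its answer. All earlier computation is free, subject to the bounds on size and depth.

**Theorem 5.1 (Main theorem).** *There is an absolute constant $C$ such that the following holds for every $c$, all sufficiently large $N$, and every $q\le N$. Consider a causal machine of size at most $N^c$, word length $u\ge\log_2N$ and depth $\Delta$. Suppose it spends work $W$ and $T$ scratch tokens on query $q$. Then it is stably correct on $\mu_q$ with probability at most*

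$$\frac12+u^{C\Delta}\left(\frac{W}{N^2}+\frac{T+1}{N}\right).$$

The proof occupies Appendices A.3–A.6. The term $W/N^2$ is, up to polylogarithmic factors, the advantage obtained by checking as many row pairs as the budget permits.

*Proof of Theorem 4.2.* The claim is trivial if $D$, $T$ or $L$ is at least $n$. Otherwise the decoder is a machine of polynomial size and depth $O(L)$. For a prefix decoder, give all computations on the data the time of the last data token. Each query or scratch position uses $O(LnD)$ workers, so

$$W=O\big((2km+1+T)LnD\big).$$

Substitute this in Theorem 5.1, using that $km$ and $n/N$ are $u^{O(1)}$. ∎

Occasional full recomputation does not help either, because the bound applies to each query separately.

**Corollary 5.2.** *A causal machine of polynomial size that is stably correct on every Align prompt, without scratch tokens, has at least $n^3/u^{O(\Delta)}$ workers.*

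*Proof.* If $u^{C\Delta}>N/4$, the claim is trivial. Otherwise Theorem 5.1 gives $W\ge N^2/(4u^{C\Delta})$ for each of the $N$ queries. Their sets of workers are disjoint. ∎

**Table 1.** Align with constant depth, stable correctness, sufficiently large $u=\mathrm{polylog}(n)$, and no scratch tokens.

| Model | Cache | Work per query | Work per sequence |
|---|---|---|---|
| ENTP, upper bound | None | $n^2\,\mathrm{polylog}(n)$ | $n^3\,\mathrm{polylog}(n)$ |
| Any polynomial-size causal machine, lower bound | Any polynomial size | $n^2/\mathrm{polylog}(n)$ | $n^3/\mathrm{polylog}(n)$ |

> **Finding 2:** *In the setting of Table 1, recomputing everything at every token is optimal up to polylogarithmic factors.*

## 6 Task-Specific Analysis with Align

Each planted row is uniform when viewed alone, so detecting the pair requires combining information from both rows. Three features of the task make this expensive.

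**The cache does not know the rows.** Before the query arrives, the two rows occupy one independent random position in each track. With high probability, every bit of a shallow cache is determined by inspecting only a constant number of these positions.

**Later computation does not know the pair.** A shallow, stable computation typically reacts to few rows. Two given values therefore react to the two planted rows with probability about $N^{-2}$.

**The correlation is too weak for hashing.** A machine could try to send similar rows to the same address. At correlation $1/\log_2N$, this raises the chance of a meeting by only a constant factor, apart from a negligible term.

The appendix makes these statements precise and sums over all places where the two rows could first meet.

## 7 Discussion

For shallow, stable models, the quadratic cost of ENTP pays for abilities that caching cannot supply. This gives a negative answer, within that class, to the request of Ewer et al. for a substantially cheaper model with the same power.

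The restrictions matter. Stability is required against worst-case errors, and at polynomial width it also constrains the dense linear layers. It excludes exact counting over long contexts, so we do not settle the Count3 conjecture. It also excludes the cancellations used by algebraic algorithms for finding correlations (G. Valiant, 2015).

For $u=\mathrm{polylog}(n)$, the bound becomes trivial at depth of order $\log n/\log\log n$. It does not cover caches built by long recurrences, or scratch tokens generated before the query. Finally, Align is synthetic. Cheaper variants may still preserve the gains of ENTP on natural text.

## References

- Alman, J. and Yu, H. Fundamental limitations on subquadratic alternatives to Transformers. *ICLR*, 2025.
- Beame, P. Lower bounds for recognizing small cliques on CRCW PRAM's. *Discrete Applied Mathematics*, 1990.
- Chen, L., Peng, B., and Wu, H. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
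- Cohen, E. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.
- Dubiner, M. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Transactions on Information Theory*, 2010.
- Ewer, E., Chae, D., Zeng, T., Kim, J., and Lee, K. ENTP: Encoder-only next token prediction. arXiv:2410.01600, 2024.
- Hao, Y., Angluin, D., and Frank, R. Formal language recognition by hard attention Transformers: Perspectives from circuit complexity. *TACL*, 2022.
- Harsha, P., Molli, T., and Shankar, A. Criticality of AC⁰-formulae. *CCC*, 2023.
- Håstad, J. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
- Haverbeck, L., Amo Alonso, C., Posada-Moreno, A. F., Trimpe, S., and Pavone, M. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
- Higham, N. J. The accuracy of floating point summation. *SIAM Journal on Scientific Computing*, 1993.
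- Ko, Y. K. An $\Omega((\log n/\log\log n)^2)$ cell-probe lower bound for dynamic Boolean data structures. arXiv:2603.25914, 2026.
- Kozachinskiy, A., Opazo, V., and Urrutia, F. Indexing: the beginning and the end. arXiv:2607.22361, 2026.
- Li, Z., Liu, H., Zhou, D., and Ma, T. Chain of thought empowers Transformers to solve inherently serial problems. *ICLR*, 2024.
- Merrill, W. and Sabharwal, A. Exact expressive power of Transformers with padding. arXiv:2505.18948, 2025.
- Motwani, R., Naor, A., and Panigrahy, R. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 2007.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Pătraşcu, M. Towards polynomial lower bounds for dynamic problems. *STOC*, 2010.
- Rossman, B. On the constant-depth complexity of $k$-clique. *STOC*, 2008.
- Rossman, B. Criticality of regular formulas. *CCC*, 2019.
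- Sanford, C., Hsu, D., and Telgarsky, M. Representational strengths and limitations of Transformers. *NeurIPS*, 2023.
- Stockmeyer, L. and Vishkin, U. Simulation of parallel random access machines by circuits. *SIAM Journal on Computing*, 1984.
- Teng, X., Zhang, C., Zheng, S., Zhuo, D., Zhou, T., and Wan, S. InfoFlow KV: Information-flow-aware KV recomputation for long context. arXiv:2603.05353, 2026.
- Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 2015.
- Valiant, L. G. Functionality in neural nets. *COLT*, 1988.

## Appendix A: Notation and Deferred Proofs

### A.1 Notation and Cited Results

Write $\mathrm{DT}(f)$ for the decision-tree depth of $f$. The random restriction $\mathcal R_p$ independently leaves each variable free with probability $p$ and otherwise fixes it uniformly.

**Fact A** (Rossman, 2019; Harsha et al., 2023). *There is an absolute constant $C_0$ such that, if $f$ has an unbounded fan-in AND/OR/NOT circuit of depth $d$ and size $S\ge2$, then $\lambda=(C_0\log S)^d$ satisfies*

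$$\Pr[\mathrm{DT}(f|_{\mathcal R_p})\ge t]\le(p\lambda)^t$$

*for every $p\in[0,1]$ and every integer $t\ge1$.*

**Fact B** (two-function hypercontractivity; O'Donnell, 2014, §10.1). *For $\rho$-correlated $\xi,\zeta$ and real functions $f,g$,*

$$\mathbb E[f(\xi)g(\zeta)]\le\|f\|_{1+\rho}\,\|g\|_{1+\rho}.$$

In A.3–A.6, $N$ is large in terms of $c$, and "polynomially many" means $N^{O_c(1)}$. Factors depending only on $c$ are at most $u$, so the constants in $u^{O(\Delta)}$ are absolute. We assume $u^{C\Delta}\le N$ and $T<N$, since otherwise Theorem 5.1 is trivial.

### A.2 Proof of Theorem 4.1

Call a position *ordinary* if its token is not "?". The residual stream stores Boolean features in separate coordinates. We use no layer normalization.

**Test heads.** Suppose integer query and key vectors give a score that is odd at every ordinary key position and zero at every "?". Multiply the scores by $8\ln n$. Use value $1$ at ordinary positions and $0$ at "?".

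Every prompt contains a "?". Hence the head's output is within $n^{-3}$ of the truth value of

$$\text{“some ordinary position has positive score.”}$$

This remains true if each unscaled score has error at most $1/4$, because the relevant logit gap is then at least $4\ln n$.

In particular, a head can test whether some ordinary position $e'$ has a Boolean vector $\beta(e')$ equal to a given vector $\alpha(e)$. Use the score $1-2\,\mathrm{dist}(\alpha,\beta)$, where $\mathrm{dist}$ is Hamming distance. It is bilinear in $(1,\alpha,\mathbf 1-\alpha)$ and $(1,\mathbf 1-\beta,\beta)$. Multiply the key by the indicator that $e'$ is ordinary.

**The five layers.** Call the data block $0$ and the $q$th query block $q$. The positional embedding supplies, in binary, a position's type, its block number, the next block number, and its address within the block. For data, the address consists of the track and the index. Let $\iota(e)$ be this index for a data position, and $0^m$ otherwise.

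1. Each position tests whether the next block is present. This marks the bits of the last query as the query bits for which the test fails.
2. For each of the $2km$ offset bits, one head tests whether that bit of the last query is $1$. Every position now holds $s$.
3. For each track, position $e$ tests whether the entry indexed by $\iota(e)$ XOR that track's offset is $1$. It now holds $X^s(\iota(e))$ and $Y^s(\iota(e))$.
4. One head uses the odd score $2\langle X^s(\iota(e)),Y^s(\iota(e'))\rangle-2\theta+1$.
5. One head tests whether step 4 succeeded at some ordinary position.

The last test equals Align. In layer 1, the positional embedding supplies the queries and keys directly. In later layers, each of their coordinates is an integer function of at most two Boolean features. The preceding feed-forward block computes it from the four conjunctions $\mathrm{ReLU}(\ell_1+\ell_2-1)$ of literals. The width and all weights are $m^{O(1)}$.

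**Stability.** Use fixed-point numbers with $3\lceil\log_2n\rceil$ bits on each side of the point, and subtract the largest logit before exponentiating. Suppose the current features have error at most $\varepsilon$. The position-wise maps and scores then have error at most $m^{O(1)}(\varepsilon+1/u+1/n)$.

While score errors are at most $1/4$, each test retains its gap. Its softmax denominator is a sum of nonnegative terms, one of which is $1$, and its values are bounded. Thus (1) and rounding change its output by $O(1/u+1/n)$.

There are only five layers, so all errors are at most $m^{O(1)}(1/u+1/n)$. This is below $1/4$ when $u\ge m^a$ for a sufficiently large constant $a$. Thresholding the final feature at $1/2$ gives the answer. ∎

### A.3 Replacing Sums by Minima

**Lemma A.1.** *The machine has a deterministic simulation whose accuracy on $\mu_q$ is at least its probability of stable correctness minus $1/N$. In the simulation, every non-token cell stores the coordinatewise minimum of the tuples sent to it, using at most $b=u^6$ bits. Readers decode this tuple into a word.*

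*Proof.* Let $K=u^4$. For each worker and round, draw independent mean-one exponential variables $E_1,\dots,E_K$. Replace a number $a$ sent to a sum-cell by

$$(E_h/a^+,\ E_h/a^-)_{h\le K},$$

where $a^\pm$ are its positive and negative parts. Division by zero and the empty minimum give $\infty$.

Fix a prompt and order the computation by time and then round. Condition on everything before a given time and round. Let $S^+$ be the sum of the positive parts sent to one of its cells. If $S^+>0$, the corresponding minima $M_1,\dots,M_K$ are independent exponentials of rate $S^+$. The Chernoff bound gives

$$\Pr\Big[\Big|\tfrac{S^+}{K}\textstyle\sum_hM_h-1\Big|>\tfrac1{2u}\Big]\le2e^{-K/(32u^2)}.$$

Outside this event, $\widehat S^+=K/\sum_hM_h$ is within $S^+/u$ of $S^+$. If $S^+=0$, the estimate is exactly $0$. Treat the negative parts in the same way, and decode the cell by rounding $\widehat S^+-\widehat S^-$.

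A union bound over the $N^c$ cells shows that the entire run obeys (1) with probability at least $1-1/N$. Averaging over $\mu_q$, fix the exponential variables so that the claimed accuracy holds.

Each coordinate now has at most $N^c2^u+1$ possible values. Store its rank among them. The $2K$ coordinates fit in $u^6$ bits. For max-cells, reverse the order on words and decode $\infty$ as the default. ∎

From now on we work with this simulation.

### A.4 Four Related Inputs

**Quantities in the computation.** Fix the query $s$ and a string $\tau$ of $T$ scratch tokens. Supply $\tau$ as input regardless of the machine's outputs. Every value is then a function of the data.

A *cache cell* is a cell whose time precedes the current query. Data tokens are included. Its content does not depend on $s$ or $\tau$. The *online quantities* are the following.

- The tokens of the query and of $\tau$, which are constants.
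- The states of the $W$ workers, including an intermediate state after each read. An intermediate state consists of the state at the start of the round and the words read so far. Pad each round to exactly $u$ reads.
- For each non-token cell outside the cache, the nodes of a balanced binary tree with one leaf for each of the $W$ workers. A leaf holds that worker's message to this cell, or the all-$\infty$ tuple. An internal node holds the minimum of its children. The root is the cell's content.

The trees are used only in the analysis. There are polynomially many cache cells and online quantities, each with at most $b$ bits.

Each of their bits has a circuit in the data of depth $O(\Delta)$ and size $2^{u^{O(1)}}$. Indeed, a local function of $u^{O(1)}$ bits has a DNF of that size. A read is an OR over possible addresses. A minimum over any set of messages equals $v$ exactly when some message equals $v$ and none is smaller, which takes constant depth.

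The same circuit bounds hold for an AND of at most $N^2$ such bits or their negations. Fact A therefore applies to all these functions with a common $\lambda=u^{O(\Delta)}$.

**The experiment.** Draw uniform data $x$, a uniform query $s$, uniform indices $i,j$, and a $\rho$-correlated pair $(\xi,\zeta)$, all independently. Define:

- $x^{00}=x$;
- $x^{10}$ by overwriting $X$-row $i$ with $\xi$;
- $x^{01}$ by overwriting $Y$-row $j$ with $\zeta$;
- $x^{11}$ by making both changes.

The first three inputs are each uniform given $s$, and the last is planted. Write $\Pr_0$ for the same experiment with $\xi,\zeta$ independent.

A function $g$ of the data is *$X$-touched* if $g(x^{10})\ne g(x^{00})$, and *$Y$-touched* if $g(x^{01})\ne g(x^{00})$. It is *mixed* if its table of four values depends on both superscripts. We use three immediate consequences.

- An unmixed function that is not $Y$-touched is independent of the second superscript, and symmetrically for $X$.
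- A function of one unmixed quantity is unmixed.
- A tuple of unmixed quantities is mixed only if one is $X$-touched and another is $Y$-touched.

**Removing the correlation.** Condition on $(x,s)$. A *rectangle* is an event $A\cap B$, where $A$ depends only on $(i,\xi)$ and $B$ only on $(j,\zeta)$. Its *weight* is $\alpha=\Pr[A]\Pr[B]$.

Apply Fact B to the $[0,1]$-valued functions $\Pr[A\mid\xi]$ and $\Pr[B\mid\zeta]$. For every $\kappa>0$,

$$\Pr[A\cap B]\le\alpha^{1/(1+\rho)}\le\alpha^{1-\rho}\le2^\kappa(\alpha+N^{-\kappa}).$$

The last step uses $N^\rho=2$ and treats $\alpha\ge N^{-\kappa}$ and $\alpha<N^{-\kappa}$ separately. Choosing $\kappa$ large in terms of $c$, we obtain, for polynomially many rectangles,

$$\Pr[\text{their union}]\le O_c(\text{total weight}+1/N). \tag{2}$$

Next condition on $(x,s,i,j,\xi)$. The coordinates of $\zeta$ are independent, and each value has probability at most $(1+\rho)/2$. If an event $E$ is decided by a tree of depth $2r$ in $\zeta$, summing over its accepting paths gives

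$$\Pr[E]\le(1+\rho)^{2r}\Pr\nolimits_0[E]\le2\Pr\nolimits_0[E] \tag{3}$$

for fixed $r$ and large $N$. The same holds with $\xi$ and $\zeta$ exchanged.

### A.5 Few Rows Affect Each Quantity

**Lemma A.2.** *Fix $s$, a Boolean function $f$ with the circuit bounds above, and an integer $t\ge1$. For all but an $N^22^{-t}$ fraction of data $x$, conditionally on $x$,*

$$\Pr[f\text{ is }X\text{-touched}],\ \Pr[f\text{ is }Y\text{-touched}]\le\frac{4\lambda t}{N},
\qquad
\Pr\nolimits_0[f\text{ is mixed}]\le\Big(\frac{4\lambda t}{N}\Big)^2.$$

*Proof.* Give each of the $2N$ rows an independent uniform pattern in $\{\pm1\}^k$. For $y\in\{0,1\}^{2N}$, let $G(y)$ be the value of $f$ after multiplying each row $\nu$ of $x$ with $y_\nu=1$ by its pattern. For fixed $x$ and patterns, each data bit is a constant or a literal of $y$. Thus Fact A applies to $G$.

Leave each $y_\nu$ free with probability $p=1/(2\lambda)$ and set the others to zero, obtaining $G'$. Since $x$ is uniform, $G'$ has the same distribution as if the other variables had been fixed randomly. Hence $\Pr[\mathrm{DT}(G')\ge t]\le2^{-t}$. By Markov's inequality, for all but an $N^22^{-t}$ fraction of $x$, this conditional probability is at most $N^{-2}$. Fix such an $x$.

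Suppose $G'$ has a tree of depth at most $t-1$. At most $t-1$ free variables change its value when flipped alone from zero, because each must be queried on the all-zero path.

Now consider two free variables on which $G'$ jointly depends when all others are zero. One of them, say $y_\nu$, is queried on the all-zero path. The other must be queried on that path or on the path of the input with only $y_\nu=1$. There are at most $2(t-1)^2$ such pairs.

Take expectations of these two counts, restricted to $X$-rows and to pairs of an $X$-row and a $Y$-row. This gives

$$pN\Pr[f\text{ is }X\text{-touched}]\le t-1+N\cdot N^{-2},$$

$$p^2N^2\Pr\nolimits_0[f\text{ is mixed}]\le2(t-1)^2+N^2\cdot N^{-2}.$$

The bound for $Y$ is symmetric. ∎

Set

$$\gamma_0=4\lambda u^2/N,\qquad \gamma=b\gamma_0,\qquad R=u(T+1).$$

Given $s$, call data *typical* if the conclusions of Lemma A.2, with $t=u^2$, hold at that data for every cache bit.

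**Lemma A.3.** *There is a constant $r=r(c)$ such that the following hold except with probability $O(1/N)$.*

1. *The inputs $x^{00},x^{10},x^{01}$ are typical.*
2. *Every cache bit has decision-tree depth at most $r$ as a function of the $2k$ entries in rows $i,j$, with all other entries fixed to $x$.*
3. *Let $\tau$ be the scratch tokens generated on $(x,s)$. There is a set $Z_X$ of pairs $(i,\xi)$, determined by $(x,s)$ and of probability at most $R\gamma_0$, such that every online quantity $g$ satisfies*
   $$\Pr[g\text{ is }X\text{-touched and }(i,\xi)\notin Z_X\mid x,s]\le\gamma.$$
   *There is an analogous set $Z_Y$ of pairs $(j,\zeta)$.*

*Proof.* **Part 1.** Each of the three inputs is uniform given $s$. There are polynomially many cache bits, and $2^{-u^2}\le N^{-m}$. Apply Lemma A.2 and a union bound.

**Part 2.** The offsets are uniform and independent. Therefore rows $i,j$ select one independent uniform position from each track, independently of $x$. The cache functions do not depend on these offsets.

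Apply $\mathcal R_p$ to the data with $p=4k/N$. Every track has a free variable with probability at least $1-2ke^{-4k}\ge1/2$. Conditional on this event, keep one uniformly chosen free variable per track and fix the rest randomly. The result has exactly the distribution of the restriction in Part 2.

Further restriction cannot increase decision-tree depth. By Fact A, a given cache bit therefore has depth at least $r$ with probability at most

$$2(4k\lambda/N)^r\le2N^{-r/2}.$$

Here we used $u^{C\Delta}\le N$ with $C$ sufficiently large. A large constant $r(c)$ permits a union bound over all cache bits.

**Part 3.** Fix $s$. Apply Lemma A.2 with $t=Ru^2$ to every AND of $R$ online bits or their negations, allowing repetitions, for every possible $\tau$. There are at most $2^R$ strings $\tau$. The total failure probability is at most

$$2^R\big(N^{O_c(1)}\big)^R N^2\,2^{-Ru^2}\le1/N.$$

Fix $x$ outside this exceptional set, together with the string $\tau$ generated on it. The *touch set* of a bit is the set of $(i,\xi)$ that make it $X$-touched. The union of the touch sets of $g_1,\dots,g_R$ is the touch set of

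$$\bigwedge_{h\le R}[g_h=g_h(x)].$$

Consequently, the union of any $R$ or fewer touch sets has probability at most $R\gamma_0$.

Start with $Z_X=\varnothing$. While some online bit has a touch set with probability more than $\gamma_0$ outside $Z_X$, add that set to $Z_X$. After $R$ additions, the union would have probability greater than $R\gamma_0$. The process therefore stops earlier, with $\Pr[Z_X]\le R\gamma_0$. Summing over the at most $b$ bits of a quantity proves the claim. Construct $Z_Y$ in the same way. ∎

### A.6 Proof of Theorem 5.1

Let $\tau$ be generated on $(x,s)$, and supply this same $\tau$ in all four runs. Call the experiment *good* if the three conclusions of Lemma A.3 hold, $(i,\xi)\notin Z_X$, and $(j,\zeta)\notin Z_Y$. It fails to be good with probability $O(1/N+R\gamma_0)$.

**Where the rows can meet.** Consider one of the $u\Delta W$ reads. Let $\sigma$ be the intermediate state just before it. Let $v_0$ and $v_1$ be the cells addressed on $x^{00}$ and $x^{10}$. Define the following events.

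- **(a)** In some tree, a node is $X$-touched and its sibling is $Y$-touched.
- **(b)** For some read, $\sigma$ is $X$-touched, and $v_0$ or $v_1$ is $Y$-touched.
- **(c)** For some read, $\sigma$ is $X$-touched, and $v_1$ is a cache cell whose contents differ on $x^{10}$ and $x^{11}$.
- **(d)** For some read, $v_0$ is a mixed cache cell.

Include the mirror images of (b) and (c), with $X$ and $Y$ exchanged.

We claim that if none of these events occurs, no online quantity is mixed. Proceed in the order of computation. Initial states and supplied tokens are constant.

For a read, first suppose $\sigma$ is constant on the four inputs. All four runs read the same cell. That cell is unmixed, by induction or because (d) fails, so the next state is unmixed.

Otherwise, by symmetry, $\sigma$ depends only on the first superscript and is $X$-touched. Runs $00$ and $01$ read $v_0$ and obtain the same content, because (b) fails. Runs $10$ and $11$ read $v_1$. If it is a cache cell, they obtain the same content because (c) fails. If it is not, it is unmixed by induction and is not $Y$-touched, so again they obtain the same content. The next state is independent of the second superscript.

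An updated state or a tree leaf is a function of one unmixed state. An internal node with unmixed children is unmixed because (a) fails. This proves the claim.

**The probability of a meeting.** We bound each event intersected with the good event. Condition on $(x,s)$ such that $x$ is typical and Part 3 of Lemma A.3 holds. In every rectangle, include the conditions $(i,\xi)\notin Z_X$ and $(j,\zeta)\notin Z_Y$ on their respective sides. With these conditions, each cell or online quantity is touched from a given side with probability at most $\gamma$.

*Event (a).* An $X$-touched node lies above the leaf of a worker whose state in that round is $X$-touched. Such a worker changes leaves in at most two trees, namely those of its destinations in runs $00$ and $10$. Each leaf has at most $u^2$ ancestors, counting itself.

The $X$-side probabilities of all nodes therefore sum to at most $2u^2\Delta W\gamma$. Each sibling has $Y$-side probability at most $\gamma$. Thus (a) is covered by rectangles of total weight at most $2u^2\Delta W\gamma^2$.

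*Event (b).* For a fixed read and each cell $v$, take the rectangle

$$\{\sigma\text{ is }X\text{-touched},\ v\in\{v_0,v_1\}\}\ \cap\ \{v\text{ is }Y\text{-touched}\}.$$

The probabilities of the first factors sum to at most $2\gamma$. The total weight is at most $2\gamma^2$ per read.

*Event (c).* Fix a read and one of the at most $b$ bit positions in $v_1$. Part 2 of Lemma A.3 is an event determined by $(x,s,i,j)$. When it holds and $\xi$ is fixed, a depth-$r$ tree in $\zeta$ decides whether that bit differs on $x^{10}$ and $x^{11}$. By (3), we may pass to $\Pr_0$ at a factor of two.

Under $\Pr_0$, condition only on $(x,s,i,\xi)$. This determines $v_1$, whether $\sigma$ is $X$-touched, and whether $x^{10}$ is typical. The input $x^{11}$ is obtained from $x^{10}$ by uniformly resampling a uniform $Y$-row. If $x^{10}$ is typical, the bit changes with probability at most $\gamma_0$.

The probability that $\sigma$ is $X$-touched outside $Z_X$ is at most $\gamma$. Summing over the bits gives at most $2b\gamma_0\gamma=2\gamma^2$ per read.

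*Event (d).* The cell $v_0$ is determined by $(x,s)$. If it is mixed, either it is touched from both sides or one of its bits is mixed. The first case is a rectangle of weight at most $\gamma^2$.

For the second case, assume Part 2 and fix $(i,j,\xi)$. A bit's values on $x^{01}$ and $x^{11}$ are computed by two depth-$r$ trees in $\zeta$. By (3) and typicality of $x$, the probability that Part 2 holds and this bit is mixed is at most $2\gamma_0^2$. Summing over the bits gives at most $2\gamma^2$ per read.

We have used polynomially many rectangles. Apply (2), sum over the reads, and include the mirror events. Since $\gamma=u^{O(\Delta)}/N$,

$$\Pr[\text{good, and some online quantity is mixed}]\le u^{O(\Delta)}\Big(\frac W{N^2}+\frac1N\Big). \tag{4}$$

**The answer rarely changes.** The scratch outputs and the answer are functions of $T+1$ online states. The probability that the experiment is good and one of these states is touched is at most $2(T+1)\gamma$.

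If all these states are unmixed and untouched, they agree on $x^{00}$ and $x^{11}$. By causality and induction over the generated tokens, the machine then generates $\tau$ on $x^{11}$ as well, and gives the same answer. Combining this with (4) and the probability of not being good,

$$\Pr[\text{the answers on }x^{00}\text{ and }x^{11}\text{ differ}]
\le u^{O(\Delta)}\Big(\frac W{N^2}+\frac{T+1}N\Big).$$

The distribution $\mu_q$ is the equal mixture of these two inputs. Their correct answers are $0$ and $1$, each except with probability at most $1/N$. The simulation's accuracy is therefore at most $1/2+1/N$ plus half the displayed probability. Lemma A.1 adds another $1/N$, and taking $C$ sufficiently large completes the proof. ∎
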